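# Convergence of the Iterates for RMSProp without Regularization: the Linesearch Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensaid, Poëtte and Turpault equipped RMSProp with an Armijo-type linesearch and proved that its iterates converge on coercive Łojasiewicz functions with a locally Lipschitz gradient. Their theorem needs a positive regularization parameter $\varepsilon$, and its rates degenerate when $\varepsilon$ tends to zero or the dimension grows. We prove that, for every $\varepsilon\ge0$, each bounded trajectory of the same algorithm on a $C^1$ Kurdyka–Łojasiewicz function has finite length and converges to a critical point. For small $\varepsilon>0$ we recover the asymptotic rate of gradient descent, free of $\varepsilon$ and of the dimension. We also give global bounds that are uniform in $\varepsilon$, and a lower bound that delimits them. On a class of degenerate minima, convergence is linear for $\varepsilon=0$ and sublinear for every $\varepsilon>0$.

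**AMS classification:** 90C26, 65K05, 68T07.

## 1. Introduction

**The optimizer**

To minimize a cost $\mathcal R:\mathbb R^N\to\mathbb R$, RMSProp [13] rescales each partial derivative by a moving average of its past squares:
$$
s_{n+1}=\beta s_n+(1-\beta)\nabla\mathcal R(\theta_n)^2,\qquad
\theta_{n+1}=\theta_n-\eta\,\frac{\nabla\mathcal R(\theta_n)}{\varepsilon+\sqrt{s_{n+1}}}.
$$
Operations on vectors act componentwise.

With a constant step $\eta$, the parameter $\varepsilon$ is indispensable. Indeed, take $\mathcal R(\theta)=\theta^2/2$ and $\varepsilon=0$. If $\theta_n\to0$, then $s_n\to0$, and the factor in $\theta_{n+1}=(1-\eta/\sqrt{s_{n+1}})\theta_n$ blows up. So the iterates can converge to the minimizer only by landing on it exactly.

**Convergence of the iterates**

Barakat and Bianchi [4] analyse adaptive methods under the Kurdyka–Łojasiewicz (KL) property, with bounds imposed on the effective step sizes. Ibragimov and Jentzen [10] prove convergence of bounded trajectories of RMSProp, Adam and other optimizers on KL functions. Their RMSProp result uses decaying steps, a locally Lipschitz gradient and $\varepsilon>0$.

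The closest work is that of Bensaid, Poëtte and Turpault [6]. Their *Adaptive RMSProp* selects $\eta$ and $\beta$ by a linesearch. Their Theorem 4.1 gives convergence of the iterates when $\varepsilon>0$ and $\mathcal R$ is coercive and Łojasiewicz, with a locally $L$-Lipschitz gradient. Their explicit exponent of linear convergence scales like $\varepsilon^{5/2}$, $L^{-7/2}$ and $N^{-1/2}$. They infer that a small $\varepsilon$ slows the method down, and they ask whether the dependence on $N$ can be removed.

**Results without regularization**

Two recent papers allow $\varepsilon=0$. Both bound function values under a gradient domination inequality.

- Dereich and Jentzen [9] obtain estimates for stochastic RMSProp that are uniform in $\varepsilon\in[0,1]$. They use a non-degeneracy condition on the sampled gradients, which exact gradients violate near a critical point.
- Vaswani, Sun and Babanezhad [16] treat deterministic RMSProp under non-uniform smoothness. On $L$-smooth Polyak–Łojasiewicz functions, they reach accuracy $\delta$ in $O(1/\delta)$ iterations with a step tuned to $\delta$.

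The classical KL argument [1, 12] needs the angle between the step and the negative gradient to stay away from $\pi/2$. On a bounded trajectory, $\varepsilon>0$ guarantees this. When $\varepsilon=0$, the denominators may all tend to zero, and nothing obvious keeps them comparable. This leaves the following question: **does the linesearch alone make the iterates of RMSProp converge?**

**Our results**

1. Theorem 3.4 answers this question positively. It extends [6, Theorem 4.1] to **every $\varepsilon\ge0$** and to **all $C^1$ KL functions**, with boundedness in place of coercivity. To our knowledge, it is the first convergence theorem for the iterates of unregularized RMSProp on general KL functions.
2. The same theorem gives rates for all $\varepsilon\ge0$. For small $\varepsilon>0$, the exponent is of order $L^{-1}$ and **depends on neither $\varepsilon$ nor $N$**. This answers the question of [6].
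3. Under a Łojasiewicz inequality on a sublevel set, Theorem 4.2 gives explicit bounds from the first iteration, and conditions under which they are **uniform in $\varepsilon\in[0,1]$**. Proposition 4.3 shows that their worst case over initial points is sharp up to logarithms.
4. Theorem 4.4 exhibits a class of degenerate minima at which convergence is **linear if and only if $\varepsilon=0$**, apart from finite termination.

The Momentum optimizer of [6] is not considered here.

## 2. A Lyapunov function for the preconditioner

**Adaptive RMSProp**

Fix $b>0$, $\varepsilon\ge0$, $\lambda\in(0,1)$, $f_1,f_2>1$ and a maximal step $\bar\eta\in(0,1/b]$. The algorithm of [6] is the case $\bar\eta=1/b$, with $b$ and $\varepsilon$ denoted there by $\bar\beta$ and $\varepsilon_a$.

Let $\mathcal R$ be differentiable, $s_0=0$ and $g_n=\nabla\mathcal R(\theta_n)$. For a trial value $\eta\in(0,\bar\eta]$, put
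$$
s_n(\eta)=(1-b\eta)s_n+b\eta\,g_n^2,\qquad d_n(\eta)=\frac{\eta\,g_n}{\varepsilon+\sqrt{s_n(\eta)}}.
$$
A denominator can vanish only together with its numerator, and we set $0/0=0$. The trial is accepted if
$$
\mathcal R(\theta_n-d_n(\eta))\le\mathcal R(\theta_n)-\lambda\,g_n\cdot d_n(\eta).\tag{1}
$$
The first trial is $\bar\eta$ for $n=0$ and $\min(f_2\eta_{n-1},\bar\eta)$ for $n\ge1$. It is divided by $f_1$ until (1) holds. With $\eta_n$ the accepted value, set
$$
\beta_n=1-b\eta_n,\qquad d_n=d_n(\eta_n),\qquad s_{n+1}=s_n(\eta_n),\qquad\theta_{n+1}=\theta_n-d_n .
$$

A superscript $i$ denotes a coordinate. Since $s_n^i(\eta)\ge b\eta(g_n^i)^2$, we have
$$
|d_n^i(\eta)|\le\sqrt{\eta/b}.\tag{2}
$$
If $g_n\neq0$, then $g_n\cdot d_n(\eta)\ge\|d_n(\eta)\|\min\{|g_n^i|:g_n^i\ne0\}$. Together with (2) and differentiability, this shows that the linesearch terminates. If $g_n=0$, the iterates are constant from index $n$ on.

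**Three kinds of steps**

Step $n$ is *long* if $\eta_n>\bar\eta/(2f_1)$. A step that is not long is *reduced* if a trial was rejected, and *free* otherwise.

Step $0$ is never free, and a free step satisfies $\eta_n=f_2\eta_{n-1}$. Hence a free step never follows a long one, and infinitely many steps are not free.

**Lemma 2.1.** *Let step $n$ be reduced, and let $\tilde d_n=d_n(f_1\eta_n)$ be the last rejected displacement. Then*
$$
|d_n^i|\le|\tilde d_n^i|\le\sqrt2f_1|d_n^i|\quad\text{for all } i.\tag{3}
$$
*If $\nabla\mathcal R$ is $L$-Lipschitz on the segment $[\theta_n,\theta_n-\tilde d_n]$, then*
$$
(1-\lambda)\,g_n\cdot d_n\le f_1^2L\|d_n\|^2,\tag{4}
$$
*and some $i$ with $g_n^i\neq0$ satisfies*
$$
f_1L\eta_n\ge\sqrt2(1-\lambda)\Big(\varepsilon+\sqrt{s_{n+1}^i}\Big).\tag{5}
$$

*Proof.* The function $\eta\mapsto(\varepsilon+\sqrt{s_n^i(\eta)})/\eta$ is nonincreasing. Also $bf_1\eta_n\le1/2$, so $s_n^i(f_1\eta_n)\ge s_{n+1}^i/2$. These two facts give (3).

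The descent lemma and the failure of (1) give $2(1-\lambda)g_n\cdot\tilde d_n<L\|\tilde d_n\|^2$. With (3), this yields (4). It also yields an index $i$ with $0<2(1-\lambda)|g_n^i|<L|\tilde d_n^i|\le\sqrt2f_1L|d_n^i|$, which implies (5). ∎

**The Lyapunov function**

The differential equation of RMSProp [5] suggests what to look for. For $\varepsilon=0$, with $q=\sqrt s$ and $g=\nabla\mathcal R(\theta)$, it gives
$$
(q^i)'=-\frac b2q^i+\frac b2\frac{(g^i)^2}{q^i},\qquad\frac{d}{dt}\mathcal R(\theta)=-\sum_i\frac{(g^i)^2}{q^i}.
$$
The decay term acts on all denominators at the same rate, so it does not change their ratios. The growth term is paid for by a decrease of the cost. We therefore compare each denominator with the largest one plus a multiple of the remaining cost.

Let $\mathcal R^*$ be any lower bound for the sequence $(\mathcal R(\theta_n))$, and define
$$
r_n=\mathcal R(\theta_n)-\mathcal R^*,\qquad\delta_n=r_n-r_{n+1},\qquad a=\sqrt2\,b/\lambda,
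$$
$$
q_n^i=\sqrt{\varepsilon^2+s_n^i},\qquad Q_n=\max_iq_n^i,\qquad E_n=Q_n+ar_n .
$$
If $g_n\ne0$, then $r_n\ge\delta_n>0$ and $Q_{n+1}>0$, so $E_n$ and $E_{n+1}$ are positive. Whenever the denominators are nonzero, put
$$
\rho_n^i=\frac{q_n^i}{E_n}\in[0,1],\qquad z_n=\frac{b\eta_n}{aE_{n+1}},\qquad\omega_n=\frac{a^2r_n\delta_n}{\|g_n\|^2}.
$$
The ratios $\rho_n^i$ control the conditioning, and $z_n$ is an effective step size. We will see that $\omega_n$ bounds the relative loss of $\rho_n^i$ in one iteration.

## 3. Analysis of Adaptive RMSProp

**Definition 3.1 (KL and Łojasiewicz inequalities).** The function $\mathcal R$ has the KL property at $\bar\theta$ if there are $\zeta>0$, a neighborhood $\mathcal U$ of $\bar\theta$, and a continuous concave function $\varphi$ on $[0,\zeta)$, of class $C^1$ on $(0,\zeta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
$$
\varphi'(\mathcal R(\theta)-\mathcal R(\bar\theta))\,\|\nabla\mathcal R(\theta)\|\ge1
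$$
whenever $\theta\in\mathcal U$ and $0<\mathcal R(\theta)-\mathcal R(\bar\theta)<\zeta$.

If $\varphi(r)=r^\alpha/(\alpha c)$ with $c>0$ and $0<\alpha<1$, the inequality reads $\|\nabla\mathcal R(\theta)\|\ge c(\mathcal R(\theta)-\mathcal R(\bar\theta))^{1-\alpha}$. We then call $(\alpha,c)$ Łojasiewicz coefficients at $\bar\theta$.

**Assumption 3.2.** $\mathcal R$ is $C^1$ and has the KL property at every point.

**Assumption 3.3.** The sequence $(\theta_n)$ is bounded.

For a $C^1$ function, the KL property is automatic at noncritical points. It holds everywhere if the function is definable in an o-minimal structure [11]. By (1), coercivity implies Assumption 3.3. The hypotheses of [6, Theorem 4.1] therefore imply all the hypotheses of our main theorem.

**Theorem 3.4.** *Let $\varepsilon\ge0$, and let Assumptions 3.2 and 3.3 hold. Then $\sum_n\|\theta_{n+1}-\theta_n\|<\infty$, and the limit $\theta^*$ of $(\theta_n)$ is a critical point of $\mathcal R$.*

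*Suppose in addition that $\nabla\mathcal R$ is $L$-Lipschitz near $\theta^*$ and that $(\alpha,c)$ are Łojasiewicz coefficients at $\theta^*$. Take $\mathcal R^*=\mathcal R(\theta^*)$. There are $h,K>0$ and an index $m$ such that, for $n>m$:*

- *if $\alpha=1/2$,*
$$
\|\theta_n-\theta^*\|\le\frac{2K\sqrt{r_m}}{c}\exp\Big(-\frac{hc^2}{2}(n-m)\Big);\tag{6}
$$
- *if $\alpha<1/2$,*
$$
\|\theta_n-\theta^*\|\le\frac K{\alpha c}\big[(1-2\alpha)hc^2(n-m)\big]^{-\frac{\alpha}{1-2\alpha}};\tag{7}
$$
- *if $\alpha>1/2$, then $\theta_n=\theta^*$.*

*When $\varepsilon>0$, one can take $K=2/\lambda$ and any positive $h$ smaller than*
$$
h_*=\lambda\min\Big\{\frac{2(1-\lambda)}{f_1L},\frac{\bar\eta}\varepsilon\Big\}.
$$

*Proof.* See Appendix A. ∎

The proof rests on three lemmas. The first is the main new ingredient. It uses no Lipschitz bound and no lower bound on $\varepsilon$ or $\eta_n$.

**Lemma 3.5.** *Let $g_n\ne0$. Then $E_{n+1}\le E_n$ and $\delta_n\ge z_n\|g_n\|^2$. For every $i$,*
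$$
\rho_{n+1}^i\ge\max\big\{1-\omega_n,\sqrt{\beta_n}\big\}\,\rho_n^i\,\exp\Big(\frac{b(d_n^i)^2}{2\eta_n}\Big).\tag{8}
$$
*If $\varepsilon=0$, we also have*
$$
(1-\omega_n)E_{n+1}\le\sqrt{\beta_n}\,E_n.\tag{9}
$$

*Proof.* Since $q_{n+1}^i\le\varepsilon+\sqrt{s_{n+1}^i}\le\sqrt2q_{n+1}^i$, condition (1) gives
$$
a\delta_n\ge\sum_{i:\,g_n^i\ne0}\frac{b\eta_n(g_n^i)^2}{q_{n+1}^i}\ge\frac{b\eta_n\|g_n\|^2}{E_{n+1}}.\tag{10}
$$
This proves $\delta_n\ge z_n\|g_n\|^2$.

Put $\hat q^i=\sqrt{\varepsilon^2+\beta_ns_n^i}$, so that $(q_{n+1}^i)^2=(\hat q^i)^2+b\eta_n(g_n^i)^2$. Factoring the difference of squares and using (10), we get
$$
q_{n+1}^i\le\hat q^i+a\delta_n\le q_n^i+a\delta_n.\tag{11}
$$
Let $\gamma=\max_i\hat q^i/Q_n$ if $\varepsilon>0$, and $\gamma=\sqrt{\beta_n}$ if $\varepsilon=0$. The function $s\mapsto(\varepsilon^2+\beta_ns)/(\varepsilon^2+s)$ is nonincreasing with values in $[\beta_n,1]$. So in both cases
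$$
\sqrt{\beta_n}\le\gamma\le1,\qquad\gamma q_n^i\le\hat q^i\le\gamma Q_n .
$$
By (11), it follows that
$$
E_{n+1}\le F:=\gamma Q_n+ar_n\le E_n .
$$
Next, (10) gives $1-\gamma\le b\eta_n\le aF\delta_n/\|g_n\|^2$. Hence
$$
\gamma E_n=F-(1-\gamma)ar_n\ge(1-\omega_n)F .
$$
Consequently
$$
\frac{\gamma E_n}{E_{n+1}}\ge\frac{\gamma E_n}{F}\ge\max\big\{1-\omega_n,\sqrt{\beta_n}\big\},\tag{12}
$$
which contains (9).

Finally, $q_{n+1}^i|d_n^i|\le\eta_n|g_n^i|$, so
$$
(\gamma q_n^i)^2\le(\hat q^i)^2\le(q_{n+1}^i)^2\Big(1-\frac{b(d_n^i)^2}{\eta_n}\Big)\le(q_{n+1}^i)^2e^{-b(d_n^i)^2/\eta_n}.
$$
Taking square roots, dividing by $E_{n+1}$ and applying (12) gives (8). ∎

The KL inequality makes the losses $\omega_n$ summable, before anything is known about the length of the trajectory.

**Lemma 3.6.** *Let $\varphi$ be as in Definition 3.1, and suppose that $\varphi'(r_n)\|g_n\|\ge1$ for all $n\ge m$. Then*
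$$
\sum_{n\ge m}\frac{\delta_n}{\|g_n\|}\le\varphi(r_m),\qquad\sum_{n\ge m}\omega_n\le a^2\varphi(r_m)^2 .
$$

*Proof.* By concavity, $\delta_n/\|g_n\|\le\varphi'(r_n)\delta_n\le\varphi(r_n)-\varphi(r_{n+1})$. Summing gives the first bound. Concavity also gives $r_n/\|g_n\|\le r_n\varphi'(r_n)\le\varphi(r_m)$, and the second bound follows from the first. ∎

The last lemma turns a lower bound on the ratios into an angle condition and a bound on the effective step.

**Lemma 3.7.** *Let $g_n\neq0$, and suppose that $\rho_{n+1}^i\ge\rho>0$ whenever $g_n^i\ne0$. Then*
$$
g_n\cdot d_n\ge\frac\rho{\sqrt2}\|g_n\|\|d_n\|,\qquad\|d_n\|\le\frac{\sqrt2}{\lambda\rho}\frac{\delta_n}{\|g_n\|}.\tag{13}
$$
*Moreover,*
$$
z_n\ge\begin{cases}\lambda\bar\eta/(2\sqrt2f_1E_0)&\text{for a long step},\\ \lambda(1-\lambda)\rho/(f_1L)&\text{for a reduced step, with }L\text{ as in Lemma 2.1},\\ f_2z_{n-1}&\text{for a free step}.\end{cases}\tag{14}
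$$

*Proof.* On the coordinates that move, the denominators lie between $\rho E_{n+1}$ and $\sqrt2E_{n+1}$. Thus $g_n\cdot d_n\ge\rho E_{n+1}\|d_n\|^2/\eta_n$ and $\|d_n\|\ge\eta_n\|g_n\|/(\sqrt2E_{n+1})$. With (1), these give (13).

For (14), write $z_n=\lambda\eta_n/(\sqrt2E_{n+1})$. Use (5) for a reduced step, and the monotonicity of $(E_n)$ in the other two cases. ∎

**Remark 1.** For $0<\varepsilon\le f_1L\bar\eta/(2(1-\lambda))$, we have $h_*=2\lambda(1-\lambda)/(f_1L)$. This is the usual guarantee for gradient descent with Armijo backtracking. The index $m$ may depend on all the data, including $\varepsilon$ and $N$. Section 4 gives bounds with $m=0$.

**Remark 2.** The passage from an angle condition to finite length is classical [1, 12], as is the derivation of the three Łojasiewicz rates [2]. Bounding accumulated squared gradients by the decrease of the cost is familiar from AdaGrad [14, 17], whose denominators never decrease. For fixed $\varepsilon>0$, the angle condition is elementary, since $s_n^i\le\sup_k\|g_k\|^2$. The new point is the estimate (8), which controls denominators that tend to zero.

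## 4. Discussion on the regularization parameter

**Bounds from the first iteration**

**Assumption 4.1.** $\mathcal R$ is $C^1$, $\mathcal R^*=\inf\mathcal R$ is finite, and $r_0>0$. For some $c>0$ and $\alpha\in(0,1/2]$, the inequality $\|\nabla\mathcal R\|\ge c(\mathcal R-\mathcal R^*)^{1-\alpha}$ holds on $\mathcal S=\{\mathcal R\le\mathcal R(\theta_0)\}$. The gradient is $L$-Lipschitz on $\mathcal S+[-1/b,1/b]^N$.

The following constants do not depend on $\varepsilon$:
$$
\sigma=\min_i|g_0^i|,\qquad X=\Big(\frac{ar_0^\alpha}{\alpha c}\Big)^2,\qquad\chi=\max\Big\{1-X,\ e^{-X/\sqrt{1-b\bar\eta}}\Big\},
$$
$$
\nu=\min\Big\{\sqrt{\frac{b\bar\eta}{2f_1}},\ \frac{\sqrt2(1-\lambda)b\sigma}{f_1L}\Big\},\qquad\rho_*=\frac\chi{\sqrt2}\min\Big\{1,\frac{\nu\sigma}{ar_0}\Big\}.
$$
The exponential is read as $0$ when $b\bar\eta=1$. Thus $\rho_*>0$ provided that no partial derivative vanishes at $\theta_0$, and that either $\bar\eta<1/b$ or $X<1$. The condition $X<1$ holds for all small enough $b$.

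**Theorem 4.2.** *Let Assumption 4.1 hold, and suppose that*
$$
\rho:=\max\Big\{\frac{\varepsilon}{\varepsilon+ar_0},\ \rho_*\Big\}>0 .
$$

1. *The iterates converge to a minimizer $\theta^*$. Estimate (6) or (7), according to $\alpha$, holds with*
$$
m=0,\qquad K=\frac{\sqrt2}{\lambda\rho},\qquad h=\frac\lambda{f_1}\min\Big\{\frac{(1-\lambda)\rho}{L},\ \frac{\bar\eta}{2\sqrt2(\varepsilon+ar_0)}\Big\}.
$$
*In particular, if $\rho_*>0$, these estimates are uniform in $\varepsilon\in[0,1]$.*

2. *If $\alpha=1/2$ and $\varepsilon\le1$, then for all $n\geq 0$,*
$$
r_n\le\min\Big\{r_0e^{-hc^2n},\ \frac{CN\,(1+\log(1/\rho))^2}{n+1}\Big\}.\tag{15}
$$
*The constant $C$ depends only on $b,\bar\eta,\lambda,f_1,f_2,L,c$ and an upper bound for $r_0$.*

*Proof.* See Appendix B. ∎

The two terms defining $\rho$ serve different purposes.

- For $\varepsilon>0$, the first term is positive at every initial point and does not involve $N$. In (15), it gives an exponent of order $\varepsilon$, and also the bound $O(N\log^2(1/\varepsilon)/n)$ for small $\varepsilon$.
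- The second term does not involve $\varepsilon$. It depends on the initial point, and implicitly on $N$, since $\sigma^2\le\|g_0\|^2/N$.

**A lower bound**

No linear rate can be uniform in both $\varepsilon$ and the initial point.

**Proposition 4.3.** *Let $b=\bar\eta=1$ and $1<f_1<2(1-\lambda)$, and let $f_2$ be sufficiently large. Consider*
$$
\mathcal R(x,y)=\tfrac12x^2+\tfrac12\big(y-(x-1)_+^2\big)^2 .
$$
*There is $c_1>0$ such that, for all small $t>0$ and all $\varepsilon\in[0,t^2]$, the trajectory started at $(1+t,t^2)$ satisfies*
$$
\mathcal R(\theta_n)\ge t^2/4\qquad\text{for }n\le c_1/t^2 .
$$

*Proof.* See Appendix C. ∎

This function is coercive, with a locally Lipschitz gradient. Writing $v=y-(x-1)_+^2$, we have $\nabla\mathcal R=(x-2(x-1)_+v,\ v)$. So Assumption 4.1 holds with $\alpha=1/2$ and constants independent of $t\le1$.

For $\varepsilon=t^2$, the error is still of order at least $\varepsilon$ after $c_1/\varepsilon$ iterations. Hence, in the worst case over initial points, both the exponent $\varepsilon$ and the rate $1/n$ in (15) are optimal up to logarithms.

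**Degenerate minima**

A positive $\varepsilon$ limits the effective step to $\bar\eta/\varepsilon$. Near a flat minimum, this limit is costly.

**Theorem 4.4.** *Let Assumptions 3.2 and 3.3 hold, and suppose that $(\theta_n)$ is not eventually constant. Suppose that, near its limit $\theta^*$, the function $\mathcal R$ is $C^2$ and*
$$
\|\nabla\mathcal R(\theta)\|\ge c_0\|\theta-\theta^*\|^{p-1},\qquad\|\nabla^2\mathcal R(\theta)\|\le C_0\|\theta-\theta^*\|^{p-2},
$$
*for some $p>2$ and $c_0,C_0>0$. Then there is $\mu>0$ such that, for all large $n$:*

- *if $\varepsilon=0$, then $\|\theta_n-\theta^*\|\le e^{-\mu n}$;*
- *if $\varepsilon>0$, then $\|\theta_n-\theta^*\|\ge\mu\,n^{-1/(p-2)}$.*

*Proof.* See Appendix D. ∎

The local hypotheses hold when $\mathcal R$ is smooth and its first nonconstant Taylor term at $\theta^*$ is a positive definite form of degree $p\ge4$. Here $\alpha=1/p$, so the second case shows that the exponent in (7) is exact for $\varepsilon>0$.

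The benefit of growing steps in flat regions is known for gradient descent [8, 15]. Bai et al. [3] identified the decay of the second moment as a source of linear convergence for Adam and RMSProp on degenerate polynomials. Theorem 4.4 establishes such an effect for the linesearch method, in any dimension and for all admissible hyperparameters.

## 5. Conclusion

Under the KL property, the linesearch of [6] keeps the denominators of RMSProp comparable even when they tend to zero. Convergence of the iterates therefore needs neither regularization nor a Lipschitz gradient. A positive $\varepsilon$ protects against a long transient from unfavorable initial points, but it rules out linear convergence at the degenerate minima of Theorem 4.4.

Two questions remain. Our bounds uniform in $\varepsilon$ do not cover the case where $\bar\eta=1/b$ and $X\ge1$, although Theorem 3.4 applies there. Also, Proposition 4.3 is proved only for a range of linesearch parameters.

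## Appendix A. Convergence proof

*Proof of Theorem 3.4.* If some $g_n$ vanishes, the sequence stops at a critical point and all the claims hold. Suppose that this never happens.

The sequence $(\mathcal R(\theta_n))$ is then strictly decreasing and bounded. Let $\mathcal R^*$ be its limit, so that $r_n>0$ and $r_n\to0$. We prove in turn finite length, criticality of the limit, and the rates.

**Part 1: finite length.** The set of cluster points of $(\theta_n)$ is compact, and $\mathcal R=\mathcal R^*$ on it. As in [7], cover it by finitely many open KL neighborhoods, and let $\varphi$ be the sum of the associated functions on their common domain. All late iterates lie in the union of these neighborhoods. So there is $m_0$ such that
$$
\varphi'(r_n)\|g_n\|\ge1\quad(n\ge m_0),\qquad a^2\varphi(r_{m_0})^2\le\tfrac12 .
$$
By (8) and Lemma 3.6, for $n\ge k\ge m_0$,
$$
\rho_n^i\ge\rho_k^i\prod_{j=k}^{n-1}(1-\omega_j)\ge\tfrac12\rho_k^i .
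$$
For each coordinate $i$ that moves at some step $k\ge m_0$, let $k_i$ be the first such step. Then $\rho^i_{k_i+1}>0$. Put $\rho=\frac12\min_i\rho^i_{k_i+1}$, the minimum being over these coordinates.

The hypothesis of Lemma 3.7 now holds for every $n\ge m_0$. By (13) and Lemma 3.6,
$$
\sum_{k\ge n}\|d_k\|\le\frac{\sqrt2}{\lambda\rho}\varphi(r_n)\qquad(n\ge m_0).\tag{16}
$$
Thus the trajectory has finite length and converges to some $\theta^*$.

**Part 2: the limit is critical.** Suppose that $\nabla\mathcal R(\theta^*)\ne0$. From $\delta_n\ge z_n\|g_n\|^2$ we get $z_n\to0$. Since $E_{n+1}\le E_0$, it follows that $\eta_n\to0$. So only finitely many steps are long, and infinitely many are reduced.

Along the reduced steps, (3) and (13) give $\tilde d_n\to0$ and
$$
g_n\cdot\tilde d_n\ge g_n\cdot d_n\ge\frac{\rho}{2f_1}\|g_n\|\|\tilde d_n\| .
$$
Continuity of the gradient at $\theta^*$ gives
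$$
\mathcal R(\theta_n-\tilde d_n)-\mathcal R(\theta_n)=-g_n\cdot\tilde d_n+o(\|\tilde d_n\|).
$$
Since $\|g_n\|$ stays away from zero, $\tilde d_n$ satisfies (1) for large $n$. This contradicts its rejection.

**Part 3: rates.** We first show that, for all large $n$,
$$
\delta_n\ge h\|g_n\|^2.\tag{17}
$$

Let $\varepsilon=0$. By (3), the segments $[\theta_n,\theta_n-\tilde d_n]$ of late reduced steps lie in a ball where the gradient is $L$-Lipschitz. By (14), there is $h>0$ such that $z_n\ge h$ at every late step that is not free. Such steps occur infinitely often, and free steps increase $z_n$. Hence $z_n\geq h$ for all large $n$, which proves (17).

Let $\varepsilon>0$. All trials satisfy $\|d_n(\eta)\|\le\bar\eta\|g_n\|/\varepsilon\to0$ and $\|d_n(\eta)\|^2\le(\eta/\varepsilon)\,g_n\cdot d_n(\eta)$. For large $n$, the descent lemma shows that every trial $\eta\le2(1-\lambda)\varepsilon/L$ is accepted. Thus
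$$
\eta_n\ge\min\{f_2\eta_{n-1},\eta_*\},\qquad\eta_*:=\min\Big\{\bar\eta,\frac{2(1-\lambda)\varepsilon}{f_1L}\Big\},
$$
and eventually $\eta_n\ge\eta_*$. Then $s_{n+1}\le(1-b\eta_*)s_n+g_n^2$, so $s_n\to0$. Condition (1) gives
$$
\delta_n\ge\frac{\lambda\eta_*}{\varepsilon+o(1)}\|g_n\|^2,
$$
which proves (17) for every $h<h_*$. Also $\rho_n^i\to1$, so for late indices we may take $\rho=1/\sqrt2$ in Lemma 3.7.

In both cases, the derivation of (16) applies with $\varphi(r)=r^\alpha/(\alpha c)$. For $n\ge m$, with $m$ large enough, we obtain
$$
\|\theta_n-\theta^*\|\le\frac{K}{\alpha c}r_n^\alpha,\qquad r_{n+1}\le r_n-hc^2r_n^{2-2\alpha},\tag{18}
$$
where $K=\sqrt2/(\lambda\rho)$. This equals $2/\lambda$ when $\varepsilon>0$.

- If $\alpha=1/2$, then $r_n\le r_me^{-hc^2(n-m)}$, which gives (6).
- If $\alpha<1/2$, convexity of $r\mapsto r^{2\alpha-1}$ gives $r_{n+1}^{2\alpha-1}-r_n^{2\alpha-1}\ge(1-2\alpha)hc^2$. Summing yields (7).
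- If $\alpha>1/2$, then (18) makes $r_{n+1}$ negative for large $n$. This is impossible, so some gradient must vanish. ∎

## Appendix B. Proof of the global bounds

*Proof of Theorem 4.2.* The iterates stay in $\mathcal S$. By (2), the constant $L$ is valid on every trial segment. If some $g_n$ vanishes, then $r_n=0$ and the iterates stop. In that case, all sums and products below are restricted to the earlier steps.

Lemma 3.6, with $\varphi(r)=r^\alpha/(\alpha c)$, gives $\sum_n\omega_n\le X$.

**Part 1: the ratios.** We claim that $\rho_n^i\ge\rho$ for all $i$ and all $n\ge1$. Since $E_n\le E_0=\varepsilon+ar_0$, we have $\rho_n^i\ge\varepsilon/(\varepsilon+ar_0)$.

Step $0$ is long or reduced. In the second case, (5) gives $f_1L\eta_0\ge\sqrt2(1-\lambda)\sqrt{b\eta_0}\,\sigma$. In either case $\sqrt{b\eta_0}\ge\nu$, and therefore
$$
\rho_1^i\ge\frac{\varepsilon+\nu\sigma}{\sqrt2(\varepsilon+ar_0)}\ge\frac1{\sqrt2}\min\Big\{1,\frac{\nu\sigma}{ar_0}\Big\}.
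$$
Put $\kappa=\sqrt{1-b\bar\eta}$ and $u_n=\max\{1-\omega_n,\kappa\}\in[0,1]$. Then $\prod_nu_n\ge1-X$. If $\kappa>0$, we also have $\log u_n\ge-(1-u_n)/u_n\ge-\omega_n/\kappa$. Hence $\prod_nu_n\ge\chi$, and (8) gives $\rho_n^i\ge\rho_*$. This proves the claim.

Lemma 3.7 thus applies at every step. By induction, (14) gives $z_n\ge h$ for all $n\ge0$. As in Appendix A, the trajectory has finite length and (18) holds from $n=0$. In particular, $r_n\to0$. This proves the first assertion and the exponential bound in (15).

**Part 2: the logarithmic bound.** We adapt the logarithmic summation used for AdaGrad [17]. Put $\ell=1+\log(1/\rho)$. For $n\ge1$,
$$
\frac{b(d_n^i)^2}{2\eta_n}\le\log\frac{\rho_{n+1}^i}{\rho_n^i}+2\ell\omega_n .
$$
For $\omega_n\le1/2$, this follows from (8) and $-\log(1-\omega_n)\le2\omega_n$. For $\omega_n>1/2$, the right side is at least $1$, while the left side is at most $1/2$ by (2).

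Summing over $n$ and $i$, and using (2) for $n=0$, we find
$$
\sum_{n\ge0}\frac{\|d_n\|^2}{\eta_n}\le\frac{2N(1+2X)\ell}{b}.
$$
At a reduced step, (4) and $g_n\cdot d_n\ge\eta_n\|g_n\|^2/(\sqrt2E_0)$ give
$$
\|g_n\|^2\le\frac{\sqrt2f_1^2LE_0}{1-\lambda}\,\frac{\|d_n\|^2}{\eta_n}.
$$
At a long step, (14) gives $\|g_n\|^2\le2\sqrt2f_1E_0\delta_n/(\lambda\bar\eta)$. Therefore
$$
\sum_{n\text{ not free}}\|g_n\|^2\le G:=2\sqrt2f_1E_0\Big(\frac{r_0}{\lambda\bar\eta}+\frac{f_1LN(1+2X)\ell}{(1-\lambda)b}\Big).
$$

Since $\alpha=1/2$, we have $h\le z_n\le\delta_n/\|g_n\|^2\le1/c^2$. By (14), at most $J=\log(1/(hc^2))/\log f_2$ consecutive steps are free.

Step $0$ is not free, so at least $(n+1)/(J+1)$ of the steps $k=0,\dots,n$ are not free. Each of them satisfies $\|g_k\|^2\ge c^2r_n$. Hence
$$
r_n\le\frac{G(J+1)}{c^2(n+1)} .
$$
For $\varepsilon\le1$, we have $G=O(N\ell)$ and $J+1=O(\ell)$, with constants depending only on the stated quantities. ∎

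## Appendix C. Proof of the lower bound

*Proof of Proposition 4.3.* Put $\kappa=2(1-\lambda)$, fix $f\in(f_1,\kappa)$, and define
$$
\vartheta=\tfrac14\Big(\frac1f-\frac1\kappa\Big)^2,\qquad W=\max\Big\{64,\sqrt{32f_2/\vartheta}\Big\},\qquad M=\sqrt2(1+2a).
$$
Take $f_2$ so large that $W/f_2+4/\sqrt{f_2}\le1/2$. Throughout, $t$ is small in terms of these constants. Write $\theta_n=(x_n,y_n)$ and $s_n=(s_n^x,s_n^y)$, and take $\mathcal R^*=0$.

**Part 1: the first step.** We have $g_0=(1+t,0)$. The trial $\eta=1$ leads to
$$
x_1=t+\frac{\varepsilon}{1+t+\varepsilon},\qquad y_1=t^2,\qquad s_1=((1+t)^2,0).
$$
It is accepted for small $t$, because $\lambda<1/2$.

By monotonicity of the cost, $\|\theta_n\|\le2t$ for all $n\ge1$. In particular, $s_n^x\le(1+t)^2$. Summing (11) gives
$$
\varepsilon+\sqrt{s_n^y}\le\sqrt2(\varepsilon+ar_1)\le Mt^2\qquad(n\ge1).\tag{19}
$$

For a trial $\eta$ at a step $n\ge1$ with $y_n\neq0$, write the displacement as $(ux_n,wy_n)$, where
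$$
u=\frac{\eta}{\varepsilon+\sqrt{s_n^x(\eta)}},\qquad w=\frac{\eta}{\varepsilon+\sqrt{s_n^y(\eta)}}.
$$
Let $u_n,w_n$ be the accepted values. On the half-plane $x\le1$, the cost is $(x^2+y^2)/2$, and (1) becomes
$$
w(w-\kappa)y_n^2\le u(\kappa-u)x_n^2.\tag{20}
$$

**Part 2: induction.** We prove the following for every $n\ge1$ with $(n-1)MWt^2\le1/8$:
$$
\text{step }n\text{ is reduced},\qquad1<w_n\le W,\qquad y_{n+1}^2\ge\vartheta\eta_nt^2.\tag{21}
$$
Suppose that (21) holds at the steps $1\le k<n$. Then $y_n\ne0$. By (19), $\eta_k\le MWt^2$ for these steps, so their sum is at most $1/8$.

Hence $s_k^x\ge7/8$ for $1\le k\le n$. At each such index $k$, every trial $\eta\le1/2$ therefore satisfies $\eta/2\le u\le2\eta$. It follows that
$$
x_n\ge x_1\Big(1-2\sum_{k=1}^{n-1}\eta_k\Big)\ge\frac{3t}4.\tag{22}
$$
In particular, all trial points at step $n$ lie in the half-plane $x\le1$.

For $n\ge2$, we have $\eta_n\le f_2MWt^2$. For $n=1$, the inequality $\varepsilon\le y_1$ gives $\eta_1/2\le w_1y_1\le\|d_1\|\le4t$. In both cases $\eta_n=O(t)$, so step $n$ is not long. From (20),
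$$
w_n\ge4\quad\Longrightarrow\quad w_n^2y_n^2\le32\eta_nt^2.\tag{23}
$$

*Upper bound on $w_n$.* We may assume $w_n\ge4$. For $n=1$, insert $\eta_1\le2w_1y_1$ and $y_1=t^2$ into (23) to get $w_1\le64$. For $n\ge2$, insert $y_n^2\ge\vartheta\eta_{n-1}t^2$ and $\eta_n\le f_2\eta_{n-1}$ to get $w_n^2\le32f_2/\vartheta$. Thus $w_n\le W$.

*The step is reduced.* For $n=1$ this is clear, since the first trial equals $1$. Let $n\ge2$, and suppose that the step is free. Since $w_{n-1}>1$,
$$
\frac{\eta_n}{w_n}\le\varepsilon+\sqrt{s_n^y}+\sqrt{\eta_n}|y_n|\le\eta_{n-1}+\sqrt{\eta_n}|y_n| .
$$
Therefore
$$
1\le\frac W{f_2}+\frac{w_n|y_n|}{\sqrt{\eta_n}}.
$$
If $w_n\ge4$, the last term is at most $\sqrt{32}\,t$ by (23). If $w_n<4$, it is at most $4/\sqrt{f_2}$, because $|y_n|\le w_{n-1}|y_{n-1}|\le\sqrt{\eta_{n-1}}$ by (2). Both cases contradict the choice of $f_2$ and $t$.

*Lower bounds on $w_n$ and $|y_{n+1}|$.* Let $\tilde u,\tilde w$ correspond to the rejected trial $f_1\eta_n$. For small $t$, we have $\kappa-\tilde u\ge1$. The failure of (20), together with (22), gives
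$$
\tilde w(\tilde w-\kappa)y_n^2>\eta_nt^2/4 .
$$
So $\tilde w>\kappa$ and $\tilde w^2y_n^2\ge\eta_nt^2/4$.

Since $s_n^y(f_1\eta_n)\ge(1-f_1\eta_n)s_{n+1}^y$, we have, for small $t$,
$$
w_n\ge\frac{\sqrt{1-f_1\eta_n}}{f_1}\,\tilde w\ge\frac{\tilde w}f .
$$
Hence $w_n-1\ge(1/f-1/\kappa)\tilde w>0$, and $y_{n+1}^2=(w_n-1)^2y_n^2\ge\vartheta\eta_nt^2$. This completes the induction.

By (22), $\mathcal R(\theta_n)\ge9t^2/32\ge t^2/4$ for $n\le1/(8MWt^2)$. ∎

## Appendix D. Proof for degenerate minima

*Proof of Theorem 4.4.* Put $e_n=\|\theta_n-\theta^*\|$ and $\mathcal R^*=\mathcal R(\theta^*)$. The letter $C$ denotes constants independent of $n$. No $g_n$ vanishes, and $\theta^*$ is critical by Theorem 3.4, so $e_n>0$.

Integrating the Hessian bound gives, near $\theta^*$,
$$
\|\nabla\mathcal R(\theta)\|\le C\|\theta-\theta^*\|^{p-1},\qquad|\mathcal R(\theta)-\mathcal R^*|\le C\|\theta-\theta^*\|^p .
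$$
With the lower bound on the gradient, this shows that $\mathcal R$ has Łojasiewicz coefficients $(1/p,c)$ at $\theta^*$ for some $c>0$.

**Part 1: $\varepsilon>0$.** We have $e_{n+1}\ge e_n-\bar\eta\|g_n\|/\varepsilon\ge e_n(1-Ce_n^{p-2})$. Since $e_n\to0$, it follows that $e_{n+1}^{2-p}\le e_n^{2-p}+C$ for large $n$. Summing gives the lower bound.

**Part 2: $\varepsilon=0$.** All indices below are large. By (16), with $\varphi(r)=pr^{1/p}/c$,
$$
e_n+\|d_n\|\le Cr_n^{1/p}.\tag{24}
$$
Put $\tau=1-2/p$ and $\xi_n=c^2z_nr_n^\tau$. Lemma 3.5 gives $\xi_n\le\delta_n/r_n\le1$. We show that the nonincreasing sequence $\log(E_nr_n)$ decreases at least linearly.

At a long step, $\beta_n\le1-b\bar\eta/(2f_1)$. Since $\omega_n\to0$, (9) shows that $\log(E_n/E_{n+1})$ is bounded below by a positive constant.

At a reduced step, (3) and (24) place the rejected segment within distance $Cr_n^{1/p}$ of $\theta^*$. The gradient is $Cr_n^\tau$-Lipschitz there. By (14), with the constant $\rho$ of Appendix A, we get $\xi_n\ge\xi$ for some constant $\xi>0$. In particular, $\log(r_n/r_{n+1})\ge\xi$.

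Now let a reduced step $j$ be followed by $k\ge0$ free steps. By (14),
$$
1\ge\xi_{j+k}\ge\xi f_2^k(r_{j+k}/r_j)^\tau .
$$
Consequently
$$
\log\frac{r_j}{r_{j+k+1}}\ge\max\Big\{\xi,\ \frac{k\log f_2-\log(1/\xi)}{\tau}\Big\}\ge\xi'(k+1),
$$
with $\xi'>0$ independent of $j$ and $k$.

Fix a late step $m$ that is not free. A free step never follows a long one. So, for any $n>m$, the steps $m,\dots,n-1$ split into single long steps and blocks of the kind just considered. Adding the estimates gives $E_nr_n\le E_mr_me^{-\mu'(n-m)}$ for some $\mu'>0$.

Since $ar_n^2\le E_nr_n$, the sequence $(r_n)$ decays geometrically. By (24), so does $(e_n)$. ∎
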